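# Extension complexity of precedence constrained knapsack polyhedra for scenarios in four or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic constraint with $N$ equally likely right hand sides in $\mathbb R^m$, ordered componentwise, gives rise to a precedence constrained knapsack polyhedron. We ask how many inequalities a complete description of this polyhedron needs when auxiliary variables are allowed. Let $m\ge4$ and the probability level be fixed. For the uniform distribution on a cubic grid the answer is $\exp(N^{1-2/m+o(1)})$. For an independent sample from a nondegenerate normal distribution, among others, it lies with high probability between $\exp(N^{1-2/m-o(1)})$ and $\exp(N^{1-1/(m-1)+o(1)})$. For suitably chosen scenarios in $\mathbb R^4$ it is $\exp(N^{1-o(1)})$. The lower bounds rest on an encoding of stable set polytopes of bounded degree graphs by precedence constraints and one knapsack equation of almost linear total weight.

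**Key words.** stochastic programming – probabilistic constraints – precedence constraints – extended formulations

## 1. Introduction

Many planning models require a random demand to be met with a prescribed probability. When the demand has finitely many realizations, such models can be treated by integer programming.

Let $\Xi=\{\xi^1,\dots,\xi^N\}\subset\mathbb R^m$ be a set of distinct, equally likely *scenarios*, and let $\alpha\in(0,1)$. In the constraint $\mathbb P\{Tx\ge\xi\}\ge1-\alpha$, at most $k=\lfloor\alpha N\rfloor$ scenarios may be given up. Let $z_i=1$ mean that scenario $i$ is given up. Ruszczyński [16] observed that one may impose $z_i\le z_j$ whenever $\xi^i\le\xi^j$ componentwise. This leads to the *precedence constrained knapsack polyhedron*

$$P(\Xi)=\operatorname{conv}\Big\{z\in\{0,1\}^N:\ \sum_{i=1}^N z_i\le k,\quad z_i\le z_j\ \text{ if }\ \xi^i\le\xi^j\Big\}.$$

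Building on [4, 14], he showed how to separate and lift induced cover inequalities for $P(\Xi)$, and he used them in a cut and branch method. Later work on formulations is surveyed in [13]. The effect of the precedence constraints on branching is analyzed in [15].

Our question is whether better cuts, or additional variables, could lead to a complete description of $P(\Xi)$ of manageable size. The appropriate measure is the *extension complexity* $\operatorname{xc}(P)$, the least number of inequalities in a linear system whose solution set projects onto $P$.

For two-dimensional orders Kolliopoulos and Steiner [11] gave an efficient dynamic program. For ordinary knapsack polytopes Göös, Jain and Watson [8] proved the lower bound $2^{\Omega(N/\log N)}$, and a linear exponent was recently obtained in [21]. These knapsacks have exponentially large weights, so they do not cover equally likely scenarios. For equal weights, the best bound that we can extract from the literature is $2^{\Omega(\sqrt N)}$. It follows from the classical clique reduction (see [10]) and the bound of Fiorini et al. [7] for the correlation polytope. A related argument for order ideals of monomials appears in [5]. These reductions design the instance for the purpose, whereas in probabilistic programming the order is dictated by a distribution.

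For fixed $\alpha$ and $m\ge4$ we prove the following.

- If $\Xi=\{1,\dots,L\}^m$, then $\log\operatorname{xc}(P(\Xi))=N^{1-2/m+o(1)}$.
- Let $\Xi$ be an independent sample from a bounded density that has finite moments, is positive and continuous on an open box, and vanishes elsewhere. With high probability, $\log\operatorname{xc}(P(\Xi))$ lies between $N^{1-2/m-o(1)}$ and $N^{1-1/(m-1)+o(1)}$.
- There are sets $\Xi\subset\mathbb R^4$ with $\log\operatorname{xc}(P(\Xi))=N^{1-o(1)}$.

Thus for $m\ge5$ even a typical sample exceeds the square root bound. These statements concern the polyhedron, and not the difficulty of a particular problem in the variables $x$. Our lower bounds do not cover $m=3$.

The main obstacle is that precedence constraints cannot express negation. The clique reduction produces $r$ complementary pairs of variables at the price of about $r^2$ items. We produce them with total weight $r^{1+o(1)}$, using a sparse graph whose second eigenspace contains very many small integer vectors.

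Section 2 gives a general upper bound. In section 3 we construct the complementary pairs, and in section 4 we show how to find the resulting polytopes among the faces of $P(\Xi)$. The three results are proved in section 5. Section 6 discusses their meaning for cut and branch methods.

A set $U\subseteq\Xi$ is an *upper set* if it contains every scenario lying above one of its elements, and *lower sets* are defined symmetrically. The words "above" and "below" allow equality. We write $P\sqsubseteq P'$ if $P$ is an affine image of a face of $P'$. This relation is transitive and implies $\operatorname{xc}(P)\le\operatorname{xc}(P')$. The stable set polytope of a graph $G$ is denoted by $\operatorname{STAB}(G)$.

## 2. Sweeping the scenarios

We begin with a dynamic programming bound. For $m=2$ it is a polyhedral counterpart of the result in [11].

**Proposition 1.** *Let $m\ge2$, let $\Xi'$ be the projection of $\Xi$ on the first $m-1$ coordinates, and let $\omega$ be the largest size of an antichain in $\Xi'$. Then $\operatorname{xc}(P(\Xi))\le2(N+1)^{\omega+2}$.*

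*Proof.* Number the scenarios in decreasing lexicographic order, with the last coordinate most significant. Then every scenario comes after all others that lie above it. Choose $z_1,z_2,\dots$ in turn. After step $i$, record the sum $z_1+\dots+z_i$ and the set

$$Z_i=\{j>i:\ \xi^j\le\xi^l\text{ for some }l\le i\text{ with }z_l=0\}.$$

The choice $z_{i+1}=0$ is always allowed. The choice $z_{i+1}=1$ is allowed exactly when $i+1\notin Z_i$ and the sum is less than $k$. The old record and the choice determine the new record. Hence the vertices of $P(\Xi)$ correspond to the paths through a layered network of records, and $P(\Xi)$ is a linear image of its unit flow polytope. That polytope needs one inequality per arc.

For $j>i\ge l$, the relation $\xi^j\le\xi^l$ depends only on the projections of the two points. So $Z_i$ is determined by $i$ and a lower set of $\Xi'$. A lower set is determined by its maximal elements, so there are at most $(N+1)^\omega$ of them. The network therefore has at most $2N(N+1)^{\omega+1}$ arcs. □

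## 3. Stable sets and sparse knapsack systems

In this section we leave the geometry aside and allow integer weights.

**Definition 1.** *A* knapsack system *$D$ consists of a directed graph $(V,E)$ without loops, positive integer weights $w_v$ such that each node $v$ meets at most $2w_v$ arcs, and an integer $t$ with $0\le t\le w(V)=\sum_v w_v$. Its polytope is*

$$K(D)=\operatorname{conv}\{z\in\{0,1\}^V:\ w^Tz=t,\ \ z_u\le z_v\text{ for all }(u,v)\in E\}.$$

Fix an integer $d\ge2$. Let $q\ge4d$ be a power of two, let $\mathbb F$ be the field with $q$ elements, and let $\chi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. Put $Y=\mathbb F^d$ and $n=q^d$. Asymptotic statements refer to $q\to\infty$.

We identify $p\in Y$ with the polynomial $p(s)=p_0+p_1s+\dots+p_{d-1}s^{d-1}$ and write $\chi_p(y)=\chi(p\cdot y)$. Define

$$\Sigma=\{p\in Y:\ s^d+p(s)\text{ has }d\text{ distinct roots in }\mathbb F\},\qquad \mathcal V=\operatorname{span}_{\mathbb R}\{\chi_p:p\in\Sigma\}.$$

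We have $|\Sigma|=\binom qd\ge n/d^d$.

Let $X=Y\times\{-1,1\}$. Every pair $(s,\tau)\in\mathbb F^2$ defines a permutation of $X$, which sends $x=(y,\sigma)$ to

$$x^{s,\tau}=\big(y+\tau(1,s,\dots,s^{d-1}),\ \sigma\chi(\tau s^d)\big).$$

For $f:X\to\mathbb R$ set

$$S(f)=\sum_xf(x),\qquad Q(f)=dq\sum_xf(x)^2-\sum_{x,s,\tau}f(x)f(x^{s,\tau}).$$

The next calculation is a signed version of the one that gives the spectrum of the Wenger graphs [6]. The use of eigenvalues to certify optimality under a balance constraint is familiar from graph bisection [3].

**Lemma 1.** *For every $f$ we have $Q(f)\ge-q^2S(f)^2/(2n)$. If $S(f)=0$, then $Q(f)\ge0$, with equality exactly when $f(y,\sigma)=\sigma g(y)$ for some $g\in\mathcal V$.*

*Proof.* The $2n$ functions $\chi_p(y)$ and $\sigma\chi_p(y)$ form an orthogonal basis of $\mathbb R^X$. Consider the operator $(Af)(x)=\sum_{s,\tau}f(x^{s,\tau})$. The function $\chi_p(y)$ is an eigenvector with eigenvalue

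$$\sum_{s,\tau}\chi(\tau p(s))=q\,|\{s:p(s)=0\}|.$$

This equals $q^2$ for $p=0$ and is at most $(d-1)q$ otherwise. In the same way, $\sigma\chi_p(y)$ has eigenvalue $q\,|\{s:s^d+p(s)=0\}|$. This is at most $dq$, with equality exactly for $p\in\Sigma$. Now $Q(f)=\langle f,(dqI-A)f\rangle$, and the constant component of $f$ has squared norm $S(f)^2/(2n)$. Both assertions follow. □

We shall represent function values in unary, so we need many elements of $\mathcal V$ with small integer values. A typical sum of characters has values of order $\sqrt n$, which is too large. A pigeonhole argument in the style of Siegel's lemma shows that many differences of such sums are divisible by a power of two close to $\sqrt n$.

**Lemma 2.** *There is an integer $H=n^{o(1)}$ such that, for large $q$, the space $\mathcal V$ contains at least $2^{n/(2d^d)}$ functions with values in $\{-H,\dots,H\}$.*

*Proof.* Write $n=2^\kappa$ and identify $Y$ with $\{0,1\}^\kappa$ by a basis over the two-element field. Each $p$ has a set $B_p\subseteq\{1,\dots,\kappa\}$ with $\chi_p(y)=\prod_{i\in B_p}(1-2y_i)$. For $T\subseteq\Sigma$ let $g_T=\sum_{p\in T}\chi_p$. Then

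$$g_T(y)=\sum_{I\subseteq\{1,\dots,\kappa\}}(-2)^{|I|}c_I(T)\prod_{i\in I}y_i,\qquad c_I(T)=|\{p\in T:I\subseteq B_p\}|.\tag{1}$$

Call $T$ *good* if $|g_T(y)-\frac12g_\Sigma(y)|\le\sqrt{n\kappa}$ for all $y$. By Hoeffding's inequality, a uniformly random $T$ fails to be good with probability at most $2ne^{-2\kappa}\le\frac12$.

Put $j=\lfloor\kappa/2-\sqrt{\kappa\ln\kappa}\rfloor$. By the same inequality, at most $n/\kappa^2$ sets $I$ have $|I|<j$. The vector $(c_I(T))_{|I|<j}$ therefore takes at most $(n+1)^{n/\kappa^2}=2^{o(n)}$ values. Hence at least $2^{|\Sigma|-o(n)}$ good sets share one such vector. Fix one of them, $T_0$.

For each $T$ in this class, the function $2^{-j}(g_T-g_{T_0})$ lies in $\mathcal V$ and is integer valued by (1). Its absolute value is at most

$$2^{1-j}\sqrt{n\kappa}\le4\sqrt\kappa\;2^{\sqrt{\kappa\ln\kappa}}=n^{o(1)}.$$

Different sets $T$ give different functions, because the characters are linearly independent. □

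**Proposition 2.** *Fix $\Delta$ and $\varepsilon>0$, and let $r$ be sufficiently large. For every graph $G$ with $r$ vertices and maximum degree at most $\Delta$ there is a knapsack system $D$ with $w(V)\le r^{1+\varepsilon}$ and $\operatorname{STAB}(G)\sqsubseteq K(D)$.*

*Proof.* Fix $d\ge2$ with $2/d<\varepsilon$. Let $q$ be the least power of two for which $q\ge4d$ and $r\le n/(\log_2n)^2$. Then $n=r^{1+o(1)}$. Take $H$ from Lemma 2 and put $W=4Hq^2$. The system has two kinds of nodes.

- There is a *level node* $(x,a)$ for each $x\in X$ and $1\le a\le2H$. Its weight is $W-dq(2a-1)$. If $a>1$, it has an arc to $(x,a-1)$.
- There is a *pair node* $(x,s,\tau,a,a')$ for each $x\in X$, $s,\tau\in\mathbb F$ and $1\le a,a'\le2H$. Its weight is 1, and it has arcs to $(x,a)$ and $(x^{s,\tau},a')$.

Let a binary vector $z$ satisfy the precedence constraints. Put $h(x)=\sum_az_{(x,a)}$ and $f=h-H$. Then $\sum_a(2a-1)z_{(x,a)}=h(x)^2$. The number of selected pair nodes is $\sum_{x,s,\tau}h(x)h(x^{s,\tau})-\delta$, where $\delta\ge0$ counts the pair nodes that could be selected but are not. Hence

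$$w^Tz=W\,S(h)-Q(h)-\delta.$$

Moreover, $S(h)=S(f)+2nH$ and $Q(h)=Q(f)-(q^2-dq)(2HS(f)+2nH^2)$. We choose $t=2nHW+2nH^2(q^2-dq)$. The equation $w^Tz=t$ then reads

$$\big(W+2H(q^2-dq)\big)\,S(f)=Q(f)+\delta.\tag{2}$$

Since $|S(f)|\le2nH$, Lemma 1 gives $Q(f)\ge-Hq^2|S(f)|$. The coefficient on the left of (2) is at least $4Hq^2$, so $S(f)<0$ is impossible. As $S(f)$ is affine in $z$, the equation $S(f)=0$ defines a face.

On this face, (2) and Lemma 1 force $\delta=0$ and $f(y,\sigma)=\sigma g(y)$ with $g\in\mathcal V$. Conversely, each $g\in\mathcal V$ with values in $\{-H,\dots,H\}$ gives a vertex of the face. In particular, $0\le t\le w(V)$. For $u=((y,1),a)$ let $\bar u=((y,-1),2H+1-a)$. Since $h(y,1)+h(y,-1)=2H$ on the face, we have there

$$z_{\bar u}=1-z_u.\tag{3}$$

By Lemma 2, the vertices of the face induce at least $2^{n/(2d^d)}$ patterns on the $2Hn$ nodes $((y,1),a)$. For large $r$ this exceeds $(2Hn+1)^r=2^{O(n/\log n)}$. The Sauer–Shelah lemma [17] says that a family of more than $\sum_{i<r}\binom{\ell}{i}$ binary vectors of length $\ell$ takes all $2^r$ patterns on some $r$ coordinates. Let $u_1,\dots,u_r$ be such coordinates.

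For every edge $ij$ of $G$, add the arc $(u_i,\bar u_j)$. In the new system, $S(f)=0$ still defines a face. By (3), its vertices are the former ones that satisfy $z_{u_i}+z_{u_j}\le1$ for all edges $ij$. Its projection on $u_1,\dots,u_r$ is therefore $\operatorname{STAB}(G)$.

A pair node meets at most two arcs. A level node has weight at least $3Hq^2$ and meets at most $4Hq^2+2+\Delta$ arcs. So Definition 1 is satisfied for large $r$. Finally, $w(V)\le24nq^2H^2=r^{1+2/d+o(1)}$. □

## 4. Scaffolds and faces

We now replace each node $v$ by a block of scenarios whose size is exactly proportional to $w_v$. As in the description of the faces of order polytopes [18], the variables of a block can be tied together if the block is *connected*, that is, if its comparability graph is connected.

**Definition 2.** *A simple graph $\Gamma$ is a* scaffold *of $\Xi$ if there are pairwise incomparable scenarios $\xi_\gamma$, one for each vertex $\gamma$, and scenarios $\eta_e$, one for each edge $e$, such that*

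(i) *$\xi_\gamma\le\eta_e$ if and only if $\gamma\in e$;*

(ii) *at most $k$ scenarios lie above some $\xi_\gamma$, and at most $N-k$ lie below some $\eta_e$.*

*Its* thickness *is the largest cardinality of the sets*

$$I_e=\{x\in\Xi:\ \xi_\gamma\le x\le\eta_e\text{ for some }\gamma\}.$$

**Definition 3.** *A* $b$-model *of a knapsack system in $\Gamma$ consists of*

(i) *vertex-disjoint trees $T_v\subseteq\Gamma$, $v\in V$, each with a subtree $T_v^0$ (its* core*) having at least one edge;*

(ii) *distinct edges $e_{uv}$ (the* links*), one for each arc $(u,v)$, joining $T_u^0$ to $T_v^0$;*

(iii) *an integer $M$ such that $b\,(|E(T_v^0)|+2w_v)\le Mw_v\le|V(T_v)|$ for all $v$.*

The cores and links carry the precedence constraints. The rest of each tree serves to adjust the size of its block.

**Proposition 3.** *If a scaffold of $\Xi$ of thickness at most $b$ contains a $b$-model of $D$, then $K(D)\sqsubseteq P(\Xi)$.*

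*Proof.* Call $R\subseteq\Xi$ *order-convex* if it contains every scenario lying between two of its elements. Let $R^1$ be the union of the sets $I_e$ over all tree edges and links. Let $R^0$ be their union over core edges and links. By the definition of $I_e$, for scenarios $x,y,x'$,

$$x\in R^1,\quad x'\in I_e,\quad x\le y\le x'\quad\Longrightarrow\quad x,y\in I_e.\tag{4}$$

Thus $R^0$ and $R^1$ are order-convex.

We label each $x\in R^1$ by a node. If $x\in I_e$, then $\{\gamma:\xi_\gamma\le x\}$ is a nonempty subset of $e$. If this set lies in one tree $T_v$, the label is $v$. Otherwise it consists of the two ends of a link $e_{uv}$, and the label is the head $v$ of the arc. For $R\subseteq R^1$, let $R_v$ be the part of $R$ with label $v$. The labels have the following property:

(∗) *If $x\le x'$ in $R^1$ have different labels $u$ and $v$, respectively, then $(u,v)\in E$ and $x,x'\in R^0$. Every arc arises from such a pair.*

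Indeed, by (4) both points lie in one set $I_e$, and $e$ must be a link. If $x$ carried the label of its head, then so would $x'$. Hence $e=e_{uv}$. Conversely, an arc $(u,v)$ arises from $\xi_\gamma\le\eta_{e_{uv}}$, where $\gamma$ is the end of the link in $T_u$.

The set $R_v^1$ is connected, because each of its points lies above some $\xi_\gamma$ with $\gamma\in T_v$, and these are joined through the points $\eta_e$ of the tree edges. The same argument with $T_v^0$ shows that $R_v^0$ is connected. By Definition 3(iii),

$$|R_v^0|\le Mw_v\le|R_v^1|.$$

Starting from $R=R^0$, we add points of $R^1$ one at a time, keeping $R$ order-convex and all $R_v$ connected. Suppose that $|R_v|<Mw_v$. Then some point of $R_v^1\setminus R$ is comparable with a point of $R_v$. Assume that it lies above that point; the other case is symmetric. Let $x$ be minimal among the points of $R^1_v\setminus R$ that lie above a point of $R_v$.

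We check that $R\cup\{x\}$ is order-convex. No point of $R$ lies above $x$, for otherwise $x\in R$. Suppose that $x'\le y\le x$ with $x'\in R$. Then $y\in R^1$. Since $x\notin R^0$, property (∗) shows that $x'$ and $y$ have label $v$. By minimality, $y\in R$ or $y=x$. So $x$ can be added, and we may continue until $|R_v|=Mw_v$ for all $v$.

Let $U_0$ consist of the scenarios outside $R$ that lie above a point of $R$. Let $U_1$ consist of the scenarios that lie below no point of $R$. By order-convexity these are upper sets with $U_0\subseteq U_1$. Definition 2(ii) gives

$$|U_0|\le k-|R|\le k-Mt\le k\le|U_1|.$$

Adding maximal elements of the remaining difference one by one, we find an upper set $U$ with $U_0\subseteq U\subseteq U_1$ and $|U|=k-Mt$.

Consider the face of $P(\Xi)$ on which $\sum_iz_i=k$, the variables equal 1 on $U$ and 0 outside $U\cup R$, and comparable points of the same $R_v$ have equal variables. Each of these conditions turns a valid inequality into an equation. By connectedness, every vertex of the face is the indicator of a set $U\cup\bigcup_{v\in Z}R_v$ with $Z\subseteq V$. By (∗) and the choice of $U$, such a set is an upper set exactly when no arc leaves $Z$. It has $k$ elements exactly when $w(Z)=t$. Hence the face is affinely isomorphic to $K(D)$. □

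Our scaffolds will mostly be grid graphs. We use the following consequence of the bounds for paths and Cartesian products in [1]. Place a token on each vertex of the grid graph $\{1,\dots,\lambda\}^\mu$. Then any permutation of the tokens can be carried out in at most $2\mu\lambda$ rounds, each of which exchanges tokens along the edges of a matching. The rounds can be found in polynomial time.

**Lemma 3.** *For each $m\ge4$ there is an integer $C$ with the following property. If $b\ge1$ and $\lambda\ge2$ are integers and $2w(V)\le\lambda^{m-2}$, then the grid graph $\{1,\dots,Cb\lambda\}^{m-1}$ contains a $b$-model of $D$.*

*Proof.* Put $\mu=m-2\ge2$ and view $\mathbb Z^{m-1}$ as a stack of layers $\mathbb Z^\mu$. Let $\gamma_1,\gamma_2,\dots$ be a Hamiltonian path of $\{1,\dots,\lambda\}^\mu$, with a token on each vertex. A token at $\gamma$ will be drawn at the point $3\gamma$ of a layer. Give each node $v$ its own $2w_v$ consecutive tokens, and join consecutive ones in layer 0 by straight paths of length three.

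Assign to each arc one token from each of its ends, using no token twice. In at most $2\mu\lambda$ rounds, bring the two tokens of the $l$-th arc to $\gamma_{2l-1}$ and $\gamma_{2l}$, for all $l$.

Each token traces a path upward from layer 0, using three new layers per round. A token at rest moves vertically. To exchange the tokens at $\gamma$ and $\gamma'=\gamma+\mathbf e_i$, choose another unit vector $\mathbf e_j$ of $\mathbb Z^\mu$ and proceed as follows.

- In the first layer, the first token moves to $3\gamma+\mathbf e_j$ and then straight to $3\gamma'+\mathbf e_j$.
- In the second layer, the second token moves straight from $3\gamma'$ to $3\gamma$.
- In the third layer, the first token moves to $3\gamma'$.

These two paths are disjoint. In each layer they stay in the cubes of radius one around $3\gamma$ and $3\gamma'$, so they avoid all other paths. In one further layer, extend the path at $3\gamma_{2l-1}$ by two edges toward $3\gamma_{2l}$, and take the next edge as the link of the $l$-th arc.

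The core of $v$ consists of its path in layer 0 and the paths of its tokens. It is a tree with at most $C_1\lambda w_v$ edges, for an integer $C_1=C_1(m)$. Put $M=b(C_1\lambda+2)$. Complete $T_v$ by a vertical path of length $M$ below the starting point of each of its tokens. Definition 3 is satisfied, and the construction fits in a cube of side $O(b\lambda)$. □

## 5. Grids, samples and worst cases

It remains to find a large grid scaffold in any scenario set that fills a suitably placed cube evenly.

**Proposition 4.** *Fix $m\ge4$, $\Delta$ and $\varepsilon>0$. There are constants $c>0$ and $r_0$ with the following property. Let an axis-parallel cube be divided into $J^m$ congruent half-open cubic cells, each containing at least one and at most $\beta$ scenarios. Suppose that at most $k$ scenarios lie above some scenario in the cube, and at most $N-k$ lie below one. Then $\operatorname{STAB}(G)\sqsubseteq P(\Xi)$ for every graph $G$ of maximum degree at most $\Delta$ whose order $r$ satisfies*

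$$r\ge r_0,\qquad r^{1+\varepsilon}\le c\,(J/\beta)^{m-2}.$$

*Proof.* Define the injective linear map $\varphi:\mathbb Z^{m-1}\to\mathbb Z^m$ by

$$\varphi(\gamma)=m\,(\gamma,0)-(\gamma_1+\dots+\gamma_{m-1})\mathbf 1.$$

The coordinates of $\varphi(\gamma)$ sum to zero and are congruent modulo $m$. For a grid edge $e=\{\gamma,\gamma+\mathbf e_i\}$ put $\varphi(e)=\varphi(\gamma)+(m-1)\mathbf e_i$. This is the componentwise maximum of the images of the two ends. We claim that

$$\varphi(\gamma')\le\varphi(e)\iff\gamma'\in e.\tag{5}$$

Suppose that $x=\varphi(\gamma'-\gamma)\le(m-1)\mathbf e_i$. All coordinates other than $x_i$ are nonpositive, so $0\le x_i\le m-1$. If $x_i=0$, then $x=0$. Otherwise no coordinate is divisible by $m$, so the other $m-1$ coordinates are at most $-1$. This forces $x=\varphi(\mathbf e_i)$ and proves (5).

Let $\Gamma$ be the grid graph $\{1,\dots,\Lambda\}^{m-1}$ with $\Lambda=\lfloor J/(5m)\rfloor$. Index the cells by integer vectors, with index 0 at a central cell. Choose $\xi_\gamma$ in the cell $2\varphi(\gamma)$ and $\eta_e$ in the cell $2\varphi(e)+\mathbf 1$. These cells exist, since their indices have coordinates smaller than $2m\Lambda$ in absolute value.

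The two kinds of indices differ in parity in every coordinate, so (5) gives Definition 2(i). The points $\xi_\gamma$ are incomparable, because a nonzero vector with sum zero has entries of both signs. Condition (ii) holds by assumption. Each $I_e$ lies in at most $2(2m)^m$ cells. So $\Gamma$ is a scaffold of thickness at most $b=\lceil2(2m)^m\beta\rceil$.

Put $\lambda=\lfloor\Lambda/(Cb)\rfloor$. If $c$ is small enough, then $\lambda\ge2$ and $\lambda^{m-2}\ge2r^{1+\varepsilon}$. Proposition 2, Lemma 3 and Proposition 3 now give the assertion. □

We combine this with the theorem of Göös, Jain and Watson [8, Theorem 1 and the remark following it]. There are a constant $\Delta$ and graphs $G_r$ with $r$ vertices and maximum degree at most $\Delta$ such that

$$\operatorname{xc}(\operatorname{STAB}(G_r))\ge2^{\Omega(r/\log r)}.\tag{6}$$

**Theorem 1.** *Fix $m\ge4$ and $\alpha\in(0,1)$, and let $\Xi=\{1,\dots,L\}^m$. Then, as $L\to\infty$,*

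$$\operatorname{xc}(P(\Xi))=\exp\big(L^{m-2+o(1)}\big)=\exp\big(N^{1-2/m+o(1)}\big).$$

*Proof.* The set $\{1,\dots,L\}^{m-1}$ is a union of $L^{m-2}$ chains, so Proposition 1 gives the upper bound.

For the lower bound put $J=\lfloor\min(\alpha,1-\alpha)L\rfloor$. Take the cube formed by unit cells around the scenarios with $x_1>L-J$ and $x_2,\dots,x_m\le J$. A scenario above one of these has $x_1>L-J$, and a scenario below one has $x_2\le J$. Each condition holds for $JL^{m-1}\le\min(k,N-k)$ scenarios. Thus Proposition 4 applies with $\beta=1$ and any $\varepsilon>0$, and (6) completes the proof. □

**Theorem 2.** *Fix $m\ge4$, $\alpha\in(0,1)$ and $\varepsilon>0$. Let $\Xi$ consist of $N$ independent observations from a fixed density that is positive and continuous on a product of open intervals, possibly unbounded, and zero elsewhere. With probability tending to one,*

$$\operatorname{xc}(P(\Xi))\ge\exp\big(N^{1-2/m-\varepsilon}\big).$$

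*If the density is also bounded and has finite moments of all orders, then with probability tending to one,*

$$\operatorname{xc}(P(\Xi))\le\exp\big(N^{1-1/(m-1)+\varepsilon}\big).$$

*Proof.* Choose a small closed cube $\prod_i[a_i,a_i']$ inside the product of intervals, with $\mathbb P\{\xi_1\ge a_1\}<\alpha$ and $\mathbb P\{\xi_2\le a_2'\}<1-\alpha$. By the law of large numbers, the conditions of Proposition 4 on scenarios above and below the cube hold with probability tending to one.

Let $J=\lfloor(N/\ln^2N)^{1/m}\rfloor$. On the cube the density lies between two positive constants, so each cell contains $\Theta(\ln^2N)$ observations in expectation. By Chernoff's inequality and the union bound, with probability tending to one every cell contains between 1 and $\beta=O(\ln^2N)$ observations. Then $(J/\beta)^{m-2}=N^{1-2/m-o(1)}$. The lower bound follows from (6) and Proposition 4, applied with a smaller $\varepsilon$.

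For the upper bound we use the usual estimate of the width of a random order (cf. [20]). Put $\rho=N^{\varepsilon/(2m)}$. By the moment assumption, all observations lie in $[-\rho,\rho)^m$ with probability tending to one. Divide $[-\rho,\rho)^{m-1}$ into $J'^{\,m-1}$ congruent cubic cells, where $J'=\lceil N^{1/(m-1)}\rceil$. The product of a cell with $[-\rho,\rho)$ has probability $O(\rho^m/N)$. By Chernoff's inequality, with probability tending to one every cell contains $O(\rho^m)$ points of $\Xi'$.

The cells fall into at most $(m-1)J'^{\,m-2}$ diagonals of direction $\mathbf 1$, and an antichain meets at most one cell of each diagonal. Hence $\omega=O(N^{1-1/(m-1)+\varepsilon/2})$, and Proposition 1 applies. □

Listing the vertices always gives $\operatorname{xc}(P(\Xi))\le2^N$. If the scenarios may be chosen freely, four coordinates suffice to come close to this bound.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1)$. For all large $N$ there is a set $\Xi$ of $N$ points in $\mathbb R^4$ with $\operatorname{xc}(P(\Xi))\ge\exp(N^{1-\varepsilon})$.*

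*Proof.* Let $r=\lfloor N^{1-\varepsilon/2}\rfloor$. Proposition 2 gives a system $D$ with $w(V)=o(N)$ and $\operatorname{STAB}(G_r)\sqsubseteq K(D)$. For each node $v$ take a path $T_v$ with $9w_v$ vertices, and let its first edge be the core. For each arc $(u,v)$ join the first vertex of $T_u$ to the second vertex of $T_v$. The resulting graph $\Gamma$ is bipartite and contains a 3-model of $D$ with $M=9$.

We use the standard four-dimensional representation of its incidence order. Choose $\nu>|V(\Gamma)|$. Represent the $i$-th vertex of one side by $(i,\nu-i,0,0)$, the $j$-th vertex of the other side by $(0,0,j,\nu-j)$, and each edge by the sum of its ends. This uses at most $19w(V)=o(N)$ points. Complete $\Xi$ with points $(-i,\nu+i,0,0)$, $i\ge1$, which are incomparable with the former ones. For large $N$, the graph $\Gamma$ is a scaffold of thickness 3. Proposition 3 and (6) give the result. □

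## 6. Consequences for cut and branch methods

The method of [16] strengthens its relaxation by adding valid inequalities and by declaring selected variables binary. To reach $P(\Xi)$, any such method must use one of these resources heavily, whatever inequalities it chooses.

**Corollary 1.** *Let $\Xi$ be as in Theorem 1 or Theorem 2, and fix $\varepsilon\in(0,1-2/m)$. The following holds for large $N$ (with probability tending to one in the case of a sample). If $P(\Xi)$ is the convex hull of the projection of a mixed binary linear system with $s$ inequalities and $\ell$ binary variables, then $\ell+\log_2(s+1)\ge N^{1-2/m-\varepsilon}$.*

*Proof.* Fixing the binary variables in all possible ways writes $P(\Xi)$ as the convex hull of at most $2^\ell$ polytopes of extension complexity at most $s$. The disjunctive formulation of Balas [2] gives $\operatorname{xc}(P(\Xi))\le2^\ell(s+1)$. □

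Because our proofs produce faces, they also limit algorithms that generate inequalities only when needed.

**Corollary 2.** *Fix $m\ge4$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1)$. Suppose that integer linear functions can be maximized over $P(\{1,\dots,L\}^m)$ in time $\exp(L^{m-2-\varepsilon})$ times a polynomial in the input length. Then for every $\Delta$ there is $\delta>0$ such that the stability number of graphs with $r$ vertices and maximum degree at most $\Delta$ is computed by Boolean circuits of size $\exp(O(r^{1-\delta}))$.*

*Proof.* For any fixed $\varepsilon'>0$, the proof of Theorem 1 embeds such a graph with $L^{m-2}=O(r^{1+\varepsilon'})$. The parameters and the nodes $u_1,\dots,u_r$ of Proposition 2 depend only on $r$, so they can be built into the circuit. All remaining steps take polynomial time.

Let $\Psi$ be the sum of the slacks of the inequalities defining the face in Proposition 3. Read the variable of each node $v$ from one scenario in $R_v$, and maximize

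$$\sum_{i=1}^r z_{u_i}-(r+1)S(f)-(r+1)(2nH+1)\Psi.$$

At a vertex with $\Psi\ge1$ this is negative, since $|S(f)|\le2nH$. At a vertex with $\Psi=0$ we have $S(f)\ge0$, and the value is negative unless $S(f)=0$. The maximum is therefore the stability number. For small $\varepsilon'$ we have $L^{m-2-\varepsilon}=O(r^{1-\delta})$ with some $\delta>0$. □

This conclusion would contradict the nonuniform exponential time hypothesis (see [9]). Under that hypothesis, the dynamic program of section 2 has the best possible exponent for grids with $m\ge4$.

As an illustration, take the network design example of [16]. Its ten demands have a nondegenerate normal distribution. If the sampled demand vectors are ordered componentwise, Theorem 2 places the extension complexity, with high probability, between $\exp(N^{4/5-o(1)})$ and $\exp(N^{8/9+o(1)})$. This is an asymptotic statement, and it says nothing about the sample sizes 100 and 200 used there.

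The growth is caused by the precedence constraints themselves. For nonnegative scenarios, consider the pairs $(y,z)\in\mathbb R^m\times\{0,1\}^N$ with $\sum_iz_i\le k$ and $y\ge(1-z_i)\xi^i$ for all $i$. For fixed $m$, a disjunction over the at most $N^m$ possible lower bounds on $y$ describes their convex hull with $O(N^{m+1})$ inequalities (cf. [12, 19]). Once the precedence constraints are added, the convex hull projects onto $P(\Xi)$ and inherits all our lower bounds, although the set of feasible $y$ is unchanged.

We have not determined the exact exponent for samples between $1-2/m$ and $1-1/(m-1)$.
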